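\documentclass[journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\I{\mathbb I}
\def\E{\mathbb E}
\def\cX{\mathcal X}
\def\cS{\mathcal S}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cU{\mathcal U}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Learning stochastic latent dynamics under exogenous noise from a single trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An agent that cannot reset its environment observes a high-dimensional process in which a small controlled state is mixed with noise that has a temporal dependence of its own. Learning the state from one trajectory, at a cost that does not depend on the size of the noise, has so far been possible only for deterministic state dynamics. We solve this problem for stochastic dynamics in which different outcomes of a transition differ in what they later reveal about the agent's actions. The condition holds for all deterministic dynamics, and without some such condition the state is not identifiable. The representation is selected by maximizing the information it carries about short runs of random actions. The representation and the transition probabilities are recovered in polynomially many steps, with optimal dependence, up to logarithms, on the size of the class of representations and on the separation margin. When rewards are present, we also obtain near-optimal control under noise that is neither mixing nor stationary.
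\end{abstract}

\section{Introduction}
Much of what a robot's camera records has nothing to do with the robot: leaves move, people pass, the light changes. Such signals are complex and strongly dependent in time, and a useful representation should discard them.

A standard model of this situation is the {\em exogenous block MDP} \cite{ppe}. At time $t$ the learner sees $X_t$ and takes an action $A_t$. The observation is generated from a {\em state} $S_t$, which takes few values and follows a controlled Markov chain, and from {\em noise} $E_t$, which may be arbitrarily large and is affected by neither states nor actions. The state is a function $f^*(X_t)$ of the observation, and $f^*$ belongs to a known class $\cF$. The learner has one trajectory and no resets. It has to find $f^*$ and the transition probabilities in a number of steps that does not depend on the sizes of the observation and noise spaces.

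Levine, Stone and Zhang \cite{steel} solved this problem for deterministic transitions. Their method repeats a loop of actions in order to collect many observations of the same state, which is not possible once transitions are random. The stochastic case was left open: none of the methods compared in \cite[Table~1]{steel} allows random transitions in a single trajectory.

Our starting point is a principle due to Ryabko \cite{ryabko}, who considered the problem without dependent noise. He showed that, under random actions, $f^*$ maximizes the time-series information $I(f(X_1);f(X_0),A_0)$. This criterion involves only the labels $f(X_t)$, so the observations need not be modelled. Its equality case, analysed by considering two representations jointly, identifies $f^*$.

Under exogenous noise this criterion can prefer a slowly blinking light to the state. We therefore keep only the part of the dependence that noise cannot supply, the {\em action information}
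\begin{equation}\label{eq:info}
 I(f):=\sum_{0\le i<j\le m} I\big(A_{i..j-1};f(X_i),f(X_j)\big),
\end{equation}
measured on runs of $m$ random actions.

Random actions alone may take exponentially long to reach a state, so the learner must steer using a representation it has not yet verified. This is the main difficulty. If the representation reads the noise, then the state and the noise become dependent, and the data are biased in an unknown way.

The equality case of the information principle overcomes this. A maximizer of~\eqref{eq:info} reproduces the true posterior distribution of the actions for each realization of the noise separately, however the learner has behaved before. Call the dynamics {\em separated} if different outcomes of a transition give different laws to these posteriors. We show that the label of a suitably tested maximizer is then determined by its previous label and by the true transition. Thus, a policy based on such labels stops reading the noise after its first step.

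This yields two results for separated dynamics. If the noise mixes, the representation and the transition probabilities are learned in polynomially many steps (Theorem~\ref{th:main}). If rewards are present, a near-optimal average reward is attained at polynomial cost under arbitrary noise (Theorem~\ref{th:rew}).

\subsection{Examples}
The margin of separation $\gamma$ is defined in Section~\ref{s:info}, where the values below are verified.

\subsubsection{Example 1: an unreliable motor}
Take any deterministic dynamics, such as a maze, and let each action be replaced with probability $\alpha<1$ by a uniformly random one. The result is separated with $m=1$ and $\gamma=1-\alpha$. The case $\alpha=0$ is the setting of \cite{steel}.

\subsubsection{Example 2: a lock with random keys}
The state consists of a level in $\{0,\dots,n\}$, $n\ge2$, and a binary key, which is drawn afresh by a fair coin at every step. The action equal to the key raises the level by one, up to $n$. The other action resets the level to~$0$. The observation may also show many false keys generated by the noise. Any fixed sequence of actions is at the top level at a given time $t\ge n$ with probability $2^{-n}$, so the learner must use a representation in order to explore. The actions have no influence on the next key, and yet the dynamics are separated with $m=2$ and $\gamma=1/2$.

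\subsection{Prior work}
Exogenous block MDPs were introduced in \cite{ppe}, together with the idea of filtering noise by predicting actions from later observations. That work is episodic and needs nearly deterministic transitions. For a single trajectory and deterministic transitions, related objectives were shown to be asymptotically correct in \cite{lamb,acdf}, and \cite{steel} gave a finite-sample guarantee. In the deterministic case the bound of \cite{steel} has smaller exponents than ours, and its algorithm needs only a classification oracle, whereas ours enumerates hypotheses.

Stochastic transitions have been handled with other kinds of help. In \cite{exo} the problem is episodic and the state is a subset of given coordinates of the observation. In \cite{resets} the learner may return at will to any observation it has seen. In \cite{cardpol} the data are supplied by policies that are assumed to ignore the noise.

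Several tools are borrowed. Distinguishing states by their relation to actions is akin to kinematic inseparability \cite{homer}, and the extent to which action posteriors determine the dynamics is studied in \cite{hutter}. Kantorovich distances between states appear in bisimulation metrics \cite{ferns}. Testing one hypothesis on the partition it generates jointly with another is used in \cite{bvft}. The fact that one measure of small mass dominates all policies in an exogenous block MDP, and the potential argument that exploits it, come from \cite{cover}. Inequality~\eqref{eq:dec} is a decoupling argument of the kind used in \cite{zhang}. The new ingredients are the separation condition, the bound on tracking errors (Proposition~\ref{p:track}), and the passage from tracking to identification (Lemma~\ref{l:id}).

\subsection{Organization}
Section~\ref{s:pre} sets up the model. Section~\ref{s:info} studies action information, and Section~\ref{s:uni} its estimation from adaptively collected data. Section~\ref{s:act} gives the learning algorithm and a lower bound. Section~\ref{s:rew} treats rewards. Two longer proofs are in the Appendix.

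\section{Preliminaries}\label{s:pre}
Logarithms are natural, $A_{i..j}$ stands for $(A_i,\dots,A_j)$, and $\|P-Q\|:=\sup_B|P(B)-Q(B)|$. The action set $\cA$ is finite, and all spaces are standard Borel.

A {\em kernel} is a family of distributions $p(\cdot|y,a)$ on a set of {\em labels} $\{1,\dots,n\}$, indexed by labels $y$ and actions $a$. For a word $w$ of actions, $p_w(y'|y)$ is the probability of moving from $y$ to $y'$ by executing $w$. We call $y'$ a {\em successor} of $y$ if $p(y'|y,a)>0$ for some $a$. A kernel has {\em diameter} at most $D$, a positive integer, if for each label $y$ some stationary deterministic policy $\pi_y$ reaches $y$ from every label in expected time at most~$D$ \cite{ucrl}.

The environment has a kernel $p^*$ on $\cS=\{1,\dots,|\cS|\}$, a noise process $(E_t)$, and emission distributions $q(\cdot|s,e)$ on $\cX$. At each step $X_t\sim q(\cdot|S_t,E_t)$ and $S_{t+1}\sim p^*(\cdot|S_t,A_t)$. A function $f^*:\cX\to\cS$ equals $s$ almost surely under $q(\cdot|s,e)$, for all $s$ and $e$. It belongs to a known finite class $\cF$.

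We use the following realization of this process. For each $s\in\cS$ draw the observation $\Xi_t(s)\sim q(\cdot|s,E_t)$ that would be shown in state $s$, and put $X_t:=\Xi_t(S_t)$. The transitions of $S_t$ and the choices of the learner use separate coins, which are independent of $(E_t,\Xi_t)_{t\ge0}$. From now on ``the noise'' includes $(\Xi_t)$.

The noise has {\em mixing time at most $\tau$} if $(E_t)$ is a Markov chain with a stationary law $\nu$, and from every starting point the law of $E_\tau$ is within $1/4$ of $\nu$. In this case the law of $E_t$ is within $2^{-k}$ of $\nu$ for all $t\ge k\tau$ \cite{levin}, and we write $q_s:=\int q(\cdot|s,e)\,d\nu(e)$. Mixing is assumed only in Section~\ref{s:act}.

\section{Action information and separated dynamics}\label{s:info}
Fix $m\ge1$. A {\em probe} consists of $m$ independent uniformly random actions, begun at a time that the learner chooses on the basis of its past. The behaviour before the probe is arbitrary. In this section and the next, time is counted from the start of the probe.

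\begin{definition}[trace, signature]
For a kernel $p$ and $w\in\cA^k$ let
$$
 b^p_k(w|y,y'):=\frac{p_w(y'|y)}{\sum_{v\in\cA^k}p_v(y'|y)},
$$
taken to be uniform if the denominator is $0$. The {\em trace} of a sequence of labels $y_{0..m}$ is the array of posteriors
$$
 z_p(y_{0..m}):=\big(b^p_{j-i}(\cdot|y_i,y_j)\big)_{0\le i<j\le m}.
$$
The {\em signature} $\Sigma_p(y,y')$ is the law of $z_p(y,y',Y_2,\dots,Y_m)$, where the labels after $y'$ follow $p$ under uniformly random actions.
\end{definition}

A trace consists of distributions over actions only, so the traces of different kernels can be compared. Let $d(z,z')\le1$ be the largest total variation distance between corresponding entries of $z$ and $z'$. Let $W$ be the associated Kantorovich distance between signatures. By duality,
\begin{equation}\label{eq:dual}
 W(\Sigma,\Sigma')=\max_u\Big(\int u\,d\Sigma-\int u\,d\Sigma'\Big),
\end{equation}
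where $u$ ranges over $1$-Lipschitz functions from traces to $[0,1]$.

\begin{definition}[separated and admissible kernels]
Let $0<\gamma\le1$. A kernel $p$ is {\em $(m,\gamma)$-separated} if
$$W\big(\Sigma_p(y,y'),\Sigma_p(y,y'')\big)\ge\gamma$$
whenever $y'\ne y''$ are successors of the same label $y$. It is {\em admissible} if, in addition, it has at most $N$ labels and diameter at most $D$.
\end{definition}

We assume throughout that $p^*$ is admissible and that $N,D,m,\gamma$ are known.

In Example~1, the posterior of the action given a transition is uniform with weight $\alpha$, and is uniform over the actions intended to produce that transition with weight $1-\alpha$. These sets of actions are disjoint for different successors, which gives $\gamma=1-\alpha$.

In Example~2, each one-step posterior is concentrated on the action taken, so successors on different levels are at distance~$1$. Now take two traces through successors that differ only in the key. If their second actions differ, the distance is again $1$. Otherwise exactly one of them ends at level $0$. Its two-step posterior is uniform on four words, while that of the other is uniform on two, so the distance is at least $1/2$. The diameter is at most $2(n+1)$.

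The next lemma collects what remains true when the state and the noise have become dependent.

\begin{lemma}\label{l:laws}
The following hold for every probe, and also conditionally on any information about the noise and about the events up to the start of the probe.
\begin{itemize}
\item[(i)] Given $(X_i,X_j)$, $i<j$, the word $A_{i..j-1}$ has the law $b^{p^*}_{j-i}(\cdot|S_i,S_j)$.
\item[(ii)] Given $(X_0,X_1)$, the trace $z_{p^*}(S_{0..m})$ has the law $\Sigma_{p^*}(S_0,S_1)$.
\item[(iii)] Given $(X_0,A_0)$, the state $S_1$ has the law $p^*(\cdot|S_0,A_0)$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on the whole noise process and on the history up to $X_i$. The subsequent states and actions form a Markov chain driven by $p^*$ and uniform actions. This gives (ii) and (iii). It also shows that $(A_{i..j-1},S_j)=(w,s)$ has probability proportional to $p^*_w(s|S_i)$. Under the same conditioning, $S_j$ and $X_j=\Xi_j(S_j)$ determine each other, and (i) follows from the Bayes formula.
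\end{proof}

A {\em hypothesis} is a pair $\theta=(f,p)$, where $p$ is admissible and $f\in\cF$ takes values in its labels. Write $\theta^*:=(f^*,p^*)$, $Y_i:=f(X_i)$ and $Z_\theta:=z_p(Y_{0..m})$. The {\em score} of $\theta$ on a probe is
$$
 J_\theta:=\sum_{0\le i<j\le m}\log\Big(|\cA|^{j-i}\,b^p_{j-i}(A_{i..j-1}|Y_i,Y_j)\Big).
$$
The following is our version of the maximum principle of~\cite{ryabko}.

\begin{proposition}\label{p:max}
For every hypothesis, $\E J_\theta\le I(f)\le I(f^*)=\E J_{\theta^*}$. Moreover, $\E J_\theta=\E J_{\theta^*}$ if and only if $Z_\theta=Z_{\theta^*}$ a.s.
\end{proposition}
\begin{proof}
The first inequality is Gibbs' inequality. By Lemma~\ref{l:laws}(i), both $I(f^*)$ and $\E J_{\theta^*}$ equal $\sum_{i<j}I(A_{i..j-1};X_i,X_j)$, which is at least $I(f)$. By the same lemma, $\E J_{\theta^*}-\E J_\theta$ is the expected sum of the Kullback--Leibler divergences between corresponding entries of $Z_{\theta^*}$ and $Z_\theta$.
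\end{proof}

We next pass from traces to labels, by considering two hypotheses $\theta=(f,p)$ and $\theta'=(f',p')$ jointly. Let $y$ be a label of $\theta$, and let $s,s'$ be labels of $\theta'$. Define $\chi(y,s,s')$ as the successor $y'$ of $y$ that minimizes $W(\Sigma_p(y,y'),\Sigma_{p'}(s,s'))$. Here and below ties are broken by a fixed rule. Put
\begin{multline}\label{eq:Delta}
 \Delta(y,s,a):=\max_{Q}\Big(p'\big(\{s':\chi(y,s,s')\in Q\}\big|s,a\big)\\-p(Q|y,a)\Big),
\end{multline}
where $Q$ ranges over sets of labels of $\theta$. This is the total variation distance between $p(\cdot|y,a)$ and the image of $p'(\cdot|s,a)$ under $\chi(y,s,\cdot)$.

\begin{definition}[tracking loss]
Let $\chi_\theta$ and $\Delta_\theta$ be the functions above for $\theta'=\theta^*$. For a transition $(x,a,x')$ with $s=f^*(x)$ and $s'=f^*(x')$, put
\begin{multline*}
 \ell_\theta(x,a,x'):=\I\{f(x')\ne\chi_\theta(f(x),s,s')\}\\+\Delta_\theta(f(x),s,a).
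\end{multline*}
The event in the indicator is called a {\em tracking error}. On a probe, $\ell_\theta$ stands for $\ell_\theta(X_0,A_0,X_1)$.
\end{definition}

The loss lies in $[0,2]$ and depends on a single transition. The learner cannot observe it, but can control it through two observable statistics. Write $Y'_i:=f'(X_i)$. Let $u$ attain~\eqref{eq:dual} for $\Sigma=\Sigma_p(Y_0,Y_1)$ and $\Sigma'=\Sigma_{p'}(Y'_0,Y'_1)$, and let $Q$ attain~\eqref{eq:Delta} at $(Y_0,Y_0',A_0)$. Define
\begin{align*}
 U_{\theta,\theta'}&:=\int u\,d\Sigma_p(Y_0,Y_1)-u(Z_\theta)\\
 &\qquad+\I\{Y_1\text{ is not a successor of }Y_0\},\\
 V_{\theta,\theta'}&:=\I\{Y_1\in Q\}-p(Q|Y_0,A_0).
\end{align*}
Both check whether the forecasts of $\theta$ about its own labels remain correct when the labels of $\theta'$ are also known.

\begin{proposition}\label{p:track}
For all $\theta'$ we have $\E U_{\theta^*,\theta'}=\E V_{\theta^*,\theta'}=0$. For all $\theta$,
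$$
 \E\ell_\theta\le\frac4\gamma\Big(\E\, d(Z_\theta,Z_{\theta^*})+\E U_{\theta,\theta^*}\Big)+\E V_{\theta,\theta^*}.
$$
\end{proposition}
\begin{proof}
The function $u$ is determined by $(X_0,X_1)$, and the set $Q$ by $(X_0,A_0)$. So the first statement follows from parts (ii) and (iii) of Lemma~\ref{l:laws}.

Now take $\theta'=\theta^*$ and write $\omega:=W(\Sigma_p(Y_0,Y_1),\Sigma_{p^*}(S_0,S_1))$ and $\chi:=\chi_\theta(Y_0,S_0,S_1)$. By Lemma~\ref{l:laws}(ii),
$$
 \E\omega=\E\Big(\int u\,d\Sigma_p(Y_0,Y_1)-u(Z_{\theta^*})\Big).
$$
Suppose that $Y_1$ is a successor of $Y_0$ other than $\chi$. The signatures of $(Y_0,Y_1)$ and $(Y_0,\chi)$ are at least $\gamma$ apart, and both are within $\omega$ of $\Sigma_{p^*}(S_0,S_1)$. Hence $\omega\ge\gamma/2$. Since $u$ is $1$-Lipschitz and $\gamma\le1$, we obtain
$$
 P(Y_1\ne\chi)\le\frac2\gamma\Big(\E\, d(Z_\theta,Z_{\theta^*})+\E U_{\theta,\theta^*}\Big).
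$$
Finally, Lemma~\ref{l:laws}(iii) gives
\begin{align*}
 \E\Delta_\theta(Y_0,S_0,A_0)&=\E\big(\I\{\chi\in Q\}-p(Q|Y_0,A_0)\big)\\&\le \E V_{\theta,\theta^*}+P(Y_1\ne\chi).
\end{align*}
The last two displays imply the statement.
\end{proof}

\section{Uniform approximation}\label{s:uni}
Let $\Theta$ be a finite set of hypotheses containing $\theta^*$. The learner performs $K$ rounds, chosen adaptively, each ending in a probe. A superscript $l$ refers to the probe of round $l$, and $\E_l$ is the expectation given the past at the start of that round. For $\delta\in(0,1)$ put
$$
 \lambda:=\log\frac{14m^2|\Theta|^2}{\delta},\quad \beta:=3\sqrt{K\lambda},\quad B:=\frac{14m\beta}{\gamma}.
$$

\begin{definition}[survivors]
A hypothesis $\theta\in\Theta$ {\em survives} $k$ rounds if, for all $\theta'\in\Theta$,
\begin{gather*}
 \sum_{l\le k}J^l_\theta\ge\sum_{l\le k}J^l_{\theta'}-2m^2\lambda,\\
 \sum_{l\le k}U^l_{\theta,\theta'}\le\beta,\qquad \sum_{l\le k}V^l_{\theta,\theta'}\le\beta .
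\end{gather*}
\end{definition}

\begin{proposition}\label{p:uni}
With probability at least $1-\delta/2$ the following holds for all $k\le K$: the hypothesis $\theta^*$ survives $k$ rounds, and every $\theta$ that survives $k$ rounds satisfies $\sum_{l\le k}\E_l\ell_\theta\le B$.
\end{proposition}
\begin{proof}
Fix $\theta$ and $i<j$. Let $b$ and $b^*$ be the $(i,j)$ entries of $Z_\theta$ and $Z_{\theta^*}$. Put $\Gamma_{ij}:=1-\sum_w\sqrt{b(w)b^*(w)}$ and $\Lambda:=b(A_{i..j-1})/b^*(A_{i..j-1})$. By Lemma~\ref{l:laws}(i), $\E_l\sqrt\Lambda=1-\E_l\Gamma_{ij}$. Therefore $\prod_{l\le k}\sqrt{\Lambda^l}\exp(\E_l\Gamma_{ij})$ is a non-negative supermartingale, and it ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Outside these events, taking logarithms and summing over at most $m^2$ pairs $(i,j)$ gives
\begin{equation}\label{eq:mle}
 \frac12\sum_{l\le k}(J^l_\theta-J^l_{\theta^*})+\sum_{l\le k}\sum_{i<j}\E_l\Gamma_{ij}\le m^2\lambda .
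\end{equation}

Each statistic $U_{\theta,\theta'}$ or $V_{\theta,\theta'}$ lies in an interval of length $3$. By the maximal Hoeffding--Azuma inequality, its partial sums stay within $\beta$ of the sums of its conditional expectations, except with probability $2e^{-\lambda}$. All the excluded events together have probability at most $(m^2|\Theta|+4|\Theta|^2)e^{-\lambda}\le\delta/2$.

On the complement, $\theta^*$ survives by~\eqref{eq:mle} and Proposition~\ref{p:track}. For any survivor, the double sum in~\eqref{eq:mle} is at most $2m^2\lambda$. Since $\|b-b^*\|^2\le2\Gamma_{ij}$, the Cauchy--Schwarz inequality gives
$$
 \sum_{l\le k}\E_l\,d(Z_\theta,Z_{\theta^*})\le2m\sqrt{K\lambda}\le m\beta .
$$
The sums of $\E_lU_{\theta,\theta^*}$ and of $\E_lV_{\theta,\theta^*}$ are at most $2\beta$ each. By Proposition~\ref{p:track}, the total loss is at most $4(m+2)\beta/\gamma+2\beta\le B$.
\end{proof}

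The set of admissible kernels is infinite, so we use a finite net. Given $\zeta>0$, for each number of labels cut the space of transition arrays into cubes of side $\zeta/N$, and keep one admissible kernel from every cube that contains one. Each admissible kernel is then within $\zeta$, row by row, of a kernel in the net. The set $\Theta_\zeta$ of hypotheses with kernels in the net satisfies
\begin{equation}\label{eq:net}
 \log|\Theta_\zeta|\le\log(N|\cF|)+N^2|\cA|\log\lceil N/\zeta\rceil.
\end{equation}

\section{Learning from a single trajectory}\label{s:act}
In this section the noise has mixing time at most $\tau$, and $\tau$ is known. Fix $\epsilon\le1/D$ and $\delta\in(0,1)$. Put
\begin{gather*}
 \eta:=\epsilon/100,\quad \rho:=\eta\delta/(4K),\quad t_0:=\tau\lceil\log_2(1/\rho)\rceil,\\
 L:=t_0+2D+1,\quad \zeta:=\rho/(t_0+L+m),\quad\Theta:=\Theta_\zeta .
\end{gather*}
Here $K$ is the least positive integer for which
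\begin{equation}\label{eq:K}
 2\sqrt{\frac{N(B+2N)\log(K+1)}{K}}+\frac BK\le\frac{\eta}{N|\cA|L}.
\end{equation}
It exists because $L$ and $\lambda$ grow logarithmically with $K$.

In round $k=1,\dots,K$ the algorithm does the following.
\begin{enumerate}
\item Among the survivors of the previous $k-1$ rounds, choose $\theta_k=(f,p)$ with the largest number of labels.
\item Repeat a fixed action $t_0$ times, ignoring the observations. Count time from the end of this wait.
\item Draw a label $y$ of $\theta_k$ and a time $T\in\{0,\dots,L-1\}$, uniformly and independently.
\item At each time $t<T$, take the fixed action if $t<t_0$, and the action $\pi_y(f(X_t))$ otherwise. Here $\pi_y$ is the policy that leads to $y$ under $p$.
\item At time $T$ perform a probe.
\end{enumerate}
The output $\hat\theta=(\hat f,\hat p)$ is a survivor of all $K$ rounds with the largest number of labels. Whenever there are no survivors, the choice is arbitrary.

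\begin{definition}[accuracy]
A hypothesis $(f,p)$ is {\em $\epsilon$-accurate} if there is a bijection $\sigma$ from $\cS$ to its labels such that, for all $s$ and~$a$,
$$
 q_s\big(f\ne\sigma(s)\big)\le\epsilon,\quad \big\|\sigma p^*(\cdot|s,a)-p(\cdot|\sigma(s),a)\big\|\le\epsilon,
$$
where $\sigma p^*(\cdot|s,a)$ is the image of $p^*(\cdot|s,a)$ under $\sigma$.
\end{definition}

\begin{theorem}\label{th:main}
Let $p^*$ be admissible, let $f^*\in\cF$, and let the noise have mixing time at most $\tau$. From any initial state and noise value, the output of the algorithm is $\epsilon$-accurate with probability at least $1-\delta$. The number of steps is
$$
 \tilde O\left(\frac{m^2N^6|\cA|^4(\tau+D+m)^5\big(\log|\cF|+N^2|\cA|\big)}{\gamma^2\epsilon^4}\right),
$$
where $\tilde O$ hides powers of $\log(1/\delta)$ and of the logarithm of the displayed expression.
\end{theorem}

The key step is that a single round with small loss already certifies accuracy. Call a round {\em ideal} if its noise is stationary from time $0$ on and independent of the past.

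\begin{lemma}\label{l:id}
Let the hypotheses $\theta$ and $\theta'$ each have at least $|\cS|$ labels. Suppose that, in an ideal round driven by $\theta$ from some initial state,
$$\E(\ell_\theta+\ell_{\theta'})\le\eta/(N|\cA|L).$$
Then $\theta'$ is $27\eta$-accurate.
\end{lemma}
The proof is given in the Appendix.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Replace $p^*$ by its neighbour in the net, and replace the noise at the end of every wait in step 2 by an independent stationary copy. A round has at most $t_0+L+m$ steps, so each replacement can be coupled with the original process with failure probability at most $\rho$ per round. The total is $2K\rho\le\delta/2$. We analyse the modified process, in which $\theta^*\in\Theta$ and all rounds are ideal, on the event of Proposition~\ref{p:uni}.

Let $\mu_s$ be the law of $(\Xi_0(s),A,\Xi_1(S'))$ when the noise is stationary, $A$ is uniform and $S'\sim p^*(\cdot|s,A)$. Let $\mu:=\sum_s\mu_s$, which has mass at most $N$. The time $T$ is independent of the noise. Therefore the probability that $S_T=s$ and that the first transition of the probe lies in a given set is at most the $\mu_s$-measure of that set, as one sees by dropping the requirement $S_T=s$. So in round $k$, given the past, this transition has a density $\phi_k\le1$ with respect to $\mu$.

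Put $\Phi_k:=1+\sum_{l<k}\phi_l$. Since $x\le2\log(1+x)$ on $[0,1]$, we have $\sum_k\phi_k^2/\Phi_k\le2\log(K+1)$ pointwise. Since $\theta_k$ survives $k-1$ rounds, we have $\int\ell_{\theta_k}^2\Phi_k\,d\mu\le4N+2B$. By the Cauchy--Schwarz inequality,
$$
 \sum_{k\le K}\E_k\ell_{\theta_k}\le2\sqrt{NK(B+2N)\log(K+1)}.
$$
Also $\sum_k\int\ell_{\hat\theta}\,\phi_k\,d\mu\le B$. By~\eqref{eq:K}, some round $k$ satisfies the inequality of Lemma~\ref{l:id} with $\theta=\theta_k$ and $\theta'=\hat\theta$. Both have at least $|\cS|$ labels, because $\theta^*$ always survives. Hence $\hat\theta$ is $27\eta$-accurate, and returning to the original kernel adds at most $\zeta\le\eta$.

Finally, \eqref{eq:K} holds for some $K=\tilde O\big(m^2N^2\lambda\gamma^{-2}(N|\cA|L/\eta)^4\big)$. Multiplying by the length of a round and using~\eqref{eq:net} gives the number of steps.
\end{proof}

The factor $\gamma^{-2}\log|\cF|$ cannot be improved, and separation cannot simply be dropped.

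\begin{proposition}\label{p:low}
Let $N=|\cA|=D=2$ and $m=\tau=1$. For every $\gamma\in[0,1]$ and every integer $M>4$ there is a class $\cF$ of size $M$ with the following property. If a learner uses $n$ steps and returns a $(1/5)$-accurate representation with probability at least $1/2$ in every environment with these parameters, then $n\gamma^2\ge\frac12\log(M/4)$. In particular, for $\gamma=0$ there is no such learner.
\end{proposition}
\begin{proof}
Denote states and actions by $\pm1$, let the initial state be uniform, and let $p^*(s'|s,a)=(1+\gamma as')/2$. The posteriors of the two successors are at distance $\gamma$. Let $\cF$ consist of the coordinates of $\cX=\{\pm1\}^M$. In environment $j$, coordinate $j$ is the state and the other coordinates are fresh fair signs.

No function agrees, up to sign, with two different coordinates on $4/5$ of $\cX$ each. So an accurate output determines $j$. The divergence of environment $j$ from the one in which all coordinates are fair signs is at most $\gamma^2$ per step. Fano's inequality gives $\frac12\log M\le n\gamma^2+\log2$.
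\end{proof}

\section{Rewards and noise that does not mix}\label{s:rew}
Identification needs an assumption on the noise. For instance, let $S_{t+1}=S_t+A_t$ and $X_t=(S_t,S_t+t)$, both modulo $2$. Either coordinate can be regarded as the state, with a clock as the noise, and the two kernels are not isomorphic. Control needs no such assumption.

Suppose that after each action the learner observes a reward $R_t\in[0,1]$, drawn with fresh coins from a law that depends only on $(S_t,A_t)$ and has mean $r^*(S_t,A_t)$. We use the following standard fact \cite{ucrl,regal}. For a kernel $p$ of diameter at most $D$ and mean rewards $r$ in $[0,1]$, the optimal average reward $g$ satisfies
\begin{equation}\label{eq:opt}
 g+h(y)=\max_a\Big(r(y,a)+\sum_{y'}p(y'|y,a)h(y')\Big)
\end{equation}
for some function $h$ with values in $[0,D]$. Let $g^*$ be the optimal average reward for $(p^*,r^*)$. By~\eqref{eq:opt}, even a learner that sees the state collects at most $ng^*+D$ in $n$ steps, in expectation.

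\begin{theorem}\label{th:rew}
For every $\epsilon\in(0,1)$ and $n\ge2$ there is a learner such that, for every admissible $p^*$, every $f^*\in\cF$, all rewards as above and every noise process,
$$
 \E\sum_{t<n}R_t\ge n(g^*-\epsilon)-C,
$$
where $C$ is polynomial in $N$, $|\cA|$, $D$, $m$, $1/\gamma$, $1/\epsilon$, $\log|\cF|$ and $\log n$.
\end{theorem}

In particular, the noise may be any sequence fixed in advance by an adversary. The learner follows the optimal policy of a hypothesis drawn at random among the most optimistic survivors. This randomization replaces the stationarity used in Theorem~\ref{th:main}. The proof is given in the Appendix.

\section{Discussion and directions for future work}
Determinism is not what makes a latent state learnable from one trajectory. It is enough that the outcome of each transition affects what can be inferred about the actions. Maximizing the information about the actions then forces the labels to follow the true transitions, and this keeps the learner's own policy from coupling the state to the noise.

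Three questions remain. First, Proposition~\ref{p:low} shows that some condition is needed for identification, but we do not claim that separation is the weakest one. Whether Theorem~\ref{th:rew} holds for all kernels of bounded diameter is not settled here. Second, the exponents of $\tau$, $N$ and $1/\epsilon$ in Theorem~\ref{th:main} are unlikely to be optimal. Third, our results are statistical, and it would be useful to replace the pairwise tests by calls to a regression oracle.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{l:id}]
Let $\theta=(f,p)$ and $\theta'=(f',p')$. Time is counted as in the algorithm. Note that $\rho\le\eta\le1/100$ and $27\eta<1/D$.

Fix a target label $y$ and run step 4 up to time $L-1$, without interruption by a probe. Put
$$
 c_t(a):=\sum_{s'}p^*(s'|S_t,a)\,(\ell_\theta+\ell_{\theta'})\big(X_t,a,\Xi_{t+1}(s')\big).
$$
In a round, the target, the time $T$ and the first action of the probe are uniform. So for every target the assumption implies
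\begin{equation}\label{eq:sum}
 \sum_{t<L}\sum_{a}\E\, c_t(a)\le\eta .
\end{equation}
Let $C_t$ be the event that neither hypothesis makes a tracking error in the first $t$ transitions. By~\eqref{eq:sum}, $P(C_{L-1})\ge1-\eta$.

{\em A process that ignores the noise.} Define $(\tilde S_t,\tilde Y_t,\tilde Y'_t)$ as follows. It starts from $(S_0,f(X_0),f'(X_0))$. Its actions follow step 4 with $\tilde Y_t$ in place of $f(X_t)$, and $\tilde S_t$ uses the same transition coins as $S_t$. Its labels are updated by
\begin{align*}
 \tilde Y_{t+1}&:=\chi_\theta(\tilde Y_t,\tilde S_t,\tilde S_{t+1}),\\
 \tilde Y'_{t+1}&:=\chi_{\theta'}(\tilde Y'_t,\tilde S_t,\tilde S_{t+1}).
\end{align*}
On $C_t$ this process coincides with $(S,f(X),f'(X))$ up to time~$t$.

Let $H$ be the first $t\in\{t_0,\dots,L-1\}$ with $\tilde Y_t=y$, and put $H=\infty$ if there is none. The new process is a function of $\Xi_0$ and of the transition coins. Hence, by mixing:
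\begin{quote}
$(*)$ given the new process, if $H<\infty$, the law of $(\Xi_H,\Xi_{H+1})$ is within $\rho$ of the stationary one.
\end{quote}

{\em The target is reached.} Consider the chain with kernel $p$, controlled as in step 4. Let $v_t(z)$ be the probability that, started from the label $z$ at time $t$, it visits $y$ at some time in $\{\max(t,t_0),\dots,L-1\}$. Markov's inequality and the bound on the diameter give $v_0\ge1/2$.

Put $M_t:=v_{t\wedge H}(\tilde Y_{t\wedge H})\,\I(C_{t\wedge H})$. On $C_t\cap\{H>t\}$ with $t<L-1$, we have $M_t=\sum_zp(z|\tilde Y_t,A_t)v_{t+1}(z)$. Moreover, $M_{t+1}$ is at least $v_{t+1}(\tilde Y_{t+1})$ minus the indicator of a tracking error at this step. Given the noise and the past, the law of $\tilde Y_{t+1}$ is within $\Delta_\theta(\tilde Y_t,S_t,A_t)$ of $p(\cdot|\tilde Y_t,A_t)$. So the conditional expectation of $M_{t+1}$ is at least $M_t-c_t(A_t)$. Off this event $M_{t+1}=M_t$. By~\eqref{eq:sum},
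\begin{equation}\label{eq:hit}
 P(H<\infty)\ge\E M_{L-1}\ge1/2-\eta .
\end{equation}

{\em Every state is reached.} Put $G_s:=\{H<\infty,\tilde S_H=s\}$ and $e(s,y):=q_s(f\ne y)$. On $G_s\cap C_H$ we have $f(\Xi_H(s))=y$. Hence $(*)$ gives
\begin{equation}\label{eq:err}
 \sum_sP(G_s)\big(e(s,y)-\rho\big)_+\le\eta .
\end{equation}
By~\eqref{eq:hit} and~\eqref{eq:err}, some state $s(y)$ has $e(s(y),y)\le4\eta$. Since $4\eta<1/2$, the map $y\mapsto s(y)$ is injective. There are at least $|\cS|$ labels, so it is a bijection. Every $s\ne s(y)$ therefore has $e(s,y)\ge1-4\eta$. By~\eqref{eq:err}, the corresponding events $G_s$ have total probability at most $2\eta$. Thus, for the target~$y$,
$$P(G_{s(y)})\ge1/2-3\eta\ge1/3.$$

{\em The representation $f'$.} Fix a state $s$, take the target $y$ with $s(y)=s$, and write $G:=G_s$. On $G\cap C_H$ we have $f'(\Xi_H(s))=\tilde Y'_H$. Given $G$, this equality fails with probability at most $3\eta$. By $(*)$, some value $\sigma(s)$ of $\tilde Y'_H$ satisfies
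\begin{equation}\label{eq:dec1}
 q_s\big(f'\ne\sigma(s)\big)\le3\eta+\rho\le4\eta .
\end{equation}
This defines $\sigma$ on all of $\cS$.

{\em The kernel $p'$.} With $s$ and $G$ as above, fix an action $a$ and put
$$
 \kappa_t:=\sum_{s'}p^*(s'|s,a)\,\ell_{\theta'}\big(\Xi_t(s),a,\Xi_{t+1}(s')\big)\in[0,2].
$$
On $G\cap C_H$ we have $\kappa_H\le c_H(a)$. So~\eqref{eq:sum} gives $\E(\kappa_H|G)\le3(\eta+2\eta)$. By $(*)$, the stationary mean of $\kappa_t$ is at most $9\eta+2\rho\le11\eta$.

Under the stationary law, the labels that $f'$ assigns to $\Xi_t(s)$ and $\Xi_{t+1}(s')$ are $\sigma(s)$ and $\sigma(s')$, except with probability $8\eta$, by~\eqref{eq:dec1}. Substituting these labels changes the mean by at most $16\eta$. Therefore
\begin{multline*}
 p^*\big(\{s':\sigma(s')\ne\chi_{\theta'}(\sigma(s),s,s')\}\big|s,a\big)\\+\Delta_{\theta'}(\sigma(s),s,a)\le27\eta .
\end{multline*}
By the triangle inequality, the left-hand side is at least $\|\sigma p^*(\cdot|s,a)-p'(\cdot|\sigma(s),a)\|$.

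It remains to show that $\sigma$ is a bijection. By the last bound, the kernel $p'$ leaves the set $\sigma(\cS)$ with probability at most $27\eta$ per step, under any action. The expected time to leave it is thus at least $1/(27\eta)>D$. Since $p'$ has diameter at most $D$, there are no labels outside $\sigma(\cS)$. As $\theta'$ has at least $|\cS|$ labels, $\sigma$ is a bijection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rew}]
Condition on the noise, so that $(\Xi_t)$ is a fixed sequence. Put $\alpha:=\epsilon/(14D|\cA|)$, $L:=\lceil(D+m)/\alpha\rceil$ and $\zeta:=\delta:=n^{-2}$. Replacing $p^*$ by its neighbour in the net changes the expected total reward by at most $1$. By~\eqref{eq:opt}, it changes $g^*$ by at most $D\zeta$. We may therefore assume that $p^*$ is in the net.

{\em Hypotheses with rewards.} Let $\Theta$ consist of the triples $\theta=(f,p,r)$, where $(f,p)\in\Theta_\zeta$ and the values of $r$ are multiples of $\alpha$ in $[0,1]$. In $\theta^*$ the function $r^*$ is rounded down. Let $g_\theta$ be the optimal average reward of $\theta$. Add to the definition of survival the requirement that the sum of
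$$
 V'_{\theta,\theta'}:=\I\{r(Y_0,A_0)>r'(Y'_0,A_0)\}\big(r(Y_0,A_0)-R_0\big)
$$
be at most $\beta$ for all $\theta'$. We have $\E V'_{\theta^*,\theta'}\le0$ and
$$\E V'_{\theta,\theta^*}=\E\big(r(Y_0,A_0)-r^*(S_0,A_0)\big)_+.$$
Let $\ell^+_\theta\in[0,3]$ be the sum of $\ell_\theta$ and this positive part. The value of $\lambda$ allows for a third statistic in the union bound. So Proposition~\ref{p:uni} holds for $\ell^+_\theta$ with the bound $B+2\beta\le2B$. Let $K$ be the least positive integer with $6NB/K\le\alpha^2$. It is polynomial in the stated parameters.

{\em The learner.} Time is divided into phases of $K$ rounds. At the end of a phase, the tests are applied to the probes of that phase, and the hypotheses that fail are discarded for good. During a phase, $\cU$ is the set of remaining hypotheses with the largest value of $\lfloor g_\theta/\alpha\rfloor$ (all of $\Theta$, if none remain). In each round the learner draws $\theta\in\cU$ and $T\in\{0,\dots,L-1\}$ uniformly. For $T$ steps it takes the action that attains~\eqref{eq:opt} for $\theta$ at the label $f(X_t)$, and then it performs a probe.

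With probability at least $1-1/n$, the conclusion of Proposition~\ref{p:uni} holds in every phase. Assume that this is so. Then $\theta^*$ is never discarded, and $g_\theta\ge g^*-2\alpha$ for all $\theta\in\cU$.

Call a completed phase {\em quiet} if it discards at most a fraction $\alpha$ of $\cU$. The quantity $\lfloor g_\theta/\alpha\rfloor$ takes at most $1+1/\alpha$ values. So the number of phases that are not quiet, including the last incomplete one, is at most
$$
 F:=1+(1+1/\alpha)\big(1+\alpha^{-1}\log|\Theta|\big).
$$

{\em Loss in a quiet phase.} Consider round $k$, with time counted from its start. Let $\mu_k$ be the sum over $s$ of the laws of $(\Xi_T(s),A,\Xi_{T+1}(S'))$, where $T$ and $A$ are uniform and $S'\sim p^*(\cdot|s,A)$. Its mass is at most $N$. As in the proof of Theorem~\ref{th:main}, if $\theta$ is drawn, then the first transition of the probe has a density $\phi_\theta\le1$ with respect to $\mu_k$. Let $\bar\phi$ be the average of $\phi_\theta$ over $\cU$. The expected loss of the hypothesis in use is
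$$
 e_k:=\frac1{|\cU|}\sum_{\theta\in\cU}\int\ell^+_\theta\phi_\theta\,d\mu_k .
$$
Let $\cU'\subset\cU$ be the set that survives the phase. The discarded hypotheses contribute at most $3\alpha$ to $e_k$. The average of $\phi_\theta^2/\bar\phi$ over $\cU$ is at most $1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dec}
 e_k\le3\alpha+\bigg(\frac{3N}{|\cU|}\sum_{\theta\in\cU'}\int\ell^+_\theta\,\bar\phi\,d\mu_k\bigg)^{1/2}.
\end{equation}
The last integral equals $\E_k\ell^+_\theta$, and for $\theta\in\cU'$ its sum over the phase is at most $2B$. By concavity, the average of $e_k$ over a quiet phase is at most $3\alpha+\sqrt{6NB/K}\le4\alpha$.

{\em From loss to reward.} Let $h$ solve~\eqref{eq:opt} for the hypothesis $\theta$ in use. At a step $t<T$, the definition of the loss gives, with expectations conditional on the past,
\begin{multline*}
 g_\theta-\E R_t\le\E h(f(X_{t+1}))-h(f(X_t))\\+D\,\E\ell^+_\theta(X_t,A_t,X_{t+1}).
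\end{multline*}
As in~\eqref{eq:sum}, the expected sum of these losses over $t<T$ is at most $|\cA|Le_k$. Define the regret of a round as $g^*$ times its length, minus the rewards collected in it. Its conditional expectation is at most
$$
 m+2\alpha L+D+D|\cA|Le_k .
$$
Over a quiet phase this averages to at most $7D|\cA|\alpha L=\epsilon L/2$.

The mean length of a round is at least $L/2$. By Wald's identity, the expected number of rounds begun before time $n$ is at most $2(n+L+m)/L$. So quiet phases contribute at most $\epsilon(n+L+m)$ to the expected regret. The other phases contribute at most $FK(L+m)$. The excluded event of probability $1/n$ and the truncation of the last round contribute at most $L+m$ each. This proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ryabko} D.~Ryabko, ``Unsupervised model-free representation learning,'' arXiv preprint, April 2013.
\bibitem{ppe} Y.~Efroni, D.~Misra, A.~Krishnamurthy, A.~Agarwal, and J.~Langford, ``Provably filtering exogenous distractors using multistep inverse dynamics,'' in {\em Proc.\ ICLR}, 2022.
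\bibitem{steel} A.~Levine, P.~Stone, and A.~Zhang, ``Learning a fast mixing exogenous block MDP using a single trajectory,'' in {\em Proc.\ ICLR}, 2025. arXiv:2410.03016.
\bibitem{lamb} A.~Lamb {\em et al.}, ``Guaranteed discovery of control-endogenous latent states with multi-step inverse models,'' {\em Trans.\ Mach.\ Learn.\ Res.}, 2023.
\bibitem{acdf} A.~Levine, P.~Stone, and A.~Zhang, ``Multistep inverse is not all you need,'' in {\em Proc.\ Reinforcement Learning Conference}, 2024.
\bibitem{exo} Y.~Efroni, D.~J. Foster, D.~Misra, A.~Krishnamurthy, and J.~Langford, ``Sample-efficient reinforcement learning in the presence of exogenous information,'' in {\em Proc.\ COLT}, 2022.
\bibitem{resets} Z.~Mhammedi, D.~J. Foster, and A.~Rakhlin, ``The power of resets in online reinforcement learning,'' arXiv:2404.15417, 2024.
\bibitem{cardpol} ``Control-centric representation learning using action-free datasets with distinct policies,'' arXiv:2612.09957, 2026.
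\bibitem{homer} D.~Misra, M.~Henaff, A.~Krishnamurthy, and J.~Langford, ``Kinematic state abstraction and provably efficient rich-observation reinforcement learning,'' in {\em Proc.\ ICML}, 2020.
\bibitem{hutter} M.~Hutter and S.~Hansen, ``Uniqueness and complexity of inverse MDP models,'' arXiv preprint, 2022.
\bibitem{ferns} N.~Ferns, P.~Panangaden, and D.~Precup, ``Metrics for finite Markov decision processes,'' in {\em Proc.\ UAI}, 2004.
\bibitem{bvft} T.~Xie and N.~Jiang, ``Batch value-function approximation with only realizability,'' in {\em Proc.\ ICML}, 2021.
\bibitem{cover} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade, ``The role of coverage in online reinforcement learning,'' in {\em Proc.\ ICLR}, 2023.
\bibitem{zhang} T.~Zhang, ``Feel-good Thompson sampling for contextual bandits and reinforcement learning,'' {\em SIAM J.\ Math.\ Data Sci.}, vol.~4, 2022.
\bibitem{ucrl} T.~Jaksch, R.~Ortner, and P.~Auer, ``Near-optimal regret bounds for reinforcement learning,'' {\em J.\ Mach.\ Learn.\ Res.}, vol.~11, pp.~1563--1600, 2010.
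\bibitem{levin} D.~A. Levin and Y.~Peres, {\em Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.
\bibitem{regal} P.~L. Bartlett and A.~Tewari, ``REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs,'' in {\em Proc.\ UAI}, 2009.
\end{thebibliography}
\end{document}
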